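\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}

\title{A Logarithmic Barrier for Convergent Representations\\ in Linear Transducers of Infinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cifuentes recently proved that the canonical linear transducer of a finite-rank interface is stable: in the atomic norm, the canonical transducers of all $\eps$-close interfaces reduce to it with error $O(\eps)$. We determine how far this theorem extends over finite alphabets. If the probabilities of long histories tend to zero uniformly, the error is $O(\eps)$ \emph{if and only if} the rank is finite. If they decay exponentially there is a gap: the error is either $O(\eps)$ or $\Omega(1/\log(1/\eps))$. Both facts follow from one lower bound, valid for every interface of infinite rank. Explicit sequences of independent bits attain it, with rate $1/\log(1/\eps)$ and with every H\"older exponent in $(0,1]$. For actionless interfaces we also show that the gap persists, along a sequence of scales, when the common target is chosen freely in the neighbourhood, and we find the best constant in the finite-rank theorem up to a factor polynomial in the rank. It can be exponentially smaller than the known one.
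\end{abstract}

\section{Introduction}

Neural networks trained separately on similar data often end up with similar latent representations \cite{huh2024}. One proposed explanation is that a good predictor has to contain a model of the process behind its data \cite{shai2024}, and that all such models share a common quotient. For linear transducers the second step is a theorem: all linear implementations of a given input--output behaviour, or \emph{interface}, map onto the one built from its Hankel matrix \cite{rosas2025,schutzenberger1961}.

Two trained models never have exactly the same interface, so the explanation needs a robust form of that theorem. Cifuentes \cite{cifuentes2026} supplied one. If the Hankel matrix of $\I$ has finite rank and $\J$ is at a small distance $\eps$ from $\I$, then a linear map sends the canonical transducer of $\J$ onto that of $\I$ and respects the dynamics up to an error $2\Gamma_\I\eps$. The constant $\Gamma_\I$ is the norm of the inverse of a Hankel minor.

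Finite rank is a restrictive assumption. It already fails for repeated tosses of a coin whose bias is drawn uniformly from $[1/3,2/3]$. One could hope that it is only needed to invert a minor, and that a large class of infinite-rank interfaces is stable with error $O(\eps)$, or at least $O(\eps^c)$. We prove that this hope fails as soon as the outputs are persistently random.

\paragraph{Our Contributions.}
We keep the metric, the norm and the reductions of \cite{cifuentes2026}, and work over finite alphabets. Let $m_n$ be the largest probability that $\I$ gives to a history of length $n$.

\begin{enumerate}
\item For every $\I$ of infinite rank, reducing the $\eps$-neighbourhood of $\I$ to $\I$ requires error at least $c_\I/\min_n(n+m_n/\eps)$ (Theorem~\ref{thm:lower}). So the finite-rank theorem has a converse whenever $m_n\to0$. When $m_n$ decays exponentially, no rate strictly between $\eps$ and $1/\log(1/\eps)$ occurs.

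\item The bound is attained up to a constant factor when $m_n$ decays exponentially, when it decays like any power of $n$, and when it is constant (Theorem~\ref{thm:sharp}). The last case shows that the converse is false without a hypothesis on $m_n$.

\item Suppose that $m_n$ decays exponentially, and allow any member of the neighbourhood as the common target. Linear error still forces finite rank. For actionless interfaces, so does error $o(1/\log(1/\eps))$ (Theorem~\ref{thm:target} and Corollary~\ref{cor:target}).

\item For actionless interfaces of rank $d$, a condition number taken in total variation determines the optimal constant within a factor $O(d^{3/2}\log(d+1))$ (Theorem~\ref{thm:constant}). There are interfaces for which this constant is $O(d^{3/2})$ while $\Gamma_\I=2^{\Omega(d)}$ for every choice of minor.
\end{enumerate}

Exponential decay holds for every autoregressive model with a softmax output and bounded logits. Such a model is therefore either exactly a finite-dimensional linear transducer, or it is so unstable that guaranteeing structural error $\delta$ requires behavioural accuracy $e^{-\Omega(1/\delta)}$.

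Section~\ref{sec:defs} recalls the definitions. Section~\ref{sec:tools} presents the tools, which are a criterion for finite rank and three ways of perturbing an interface. Section~\ref{sec:main} states the main results and Section~\ref{sec:conclusion} discusses their scope. The proofs are collected in the Appendix.

\paragraph{Related work.}
The closest work is \cite{cifuentes2026}. It has negative results for standard and predictive transducers, but for linear ones only the upper bound above. We know of no earlier lower bound on the error of these reductions, and of no earlier upper bound in the atomic norm for infinite rank. Wieczy\'nski \cite{wieczynski2026} has since proved Lipschitz stability of finite $\epsilon$-machines, for a bounded number of separated states.

Actionless linear transducers are Jaeger's observable operator models \cite{jaeger2000}. Anyszka \cite{anyszka2024} found a different obstacle in infinite dimension: a natural inner product on their state space is complete only when the dimension is finite. Approximate minimization \cite{balle2019} and bisimulation metrics \cite{balle2017} for weighted automata concern finite dimension.

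Perturbation bounds in terms of the conditioning of a Hankel block are standard in spectral learning \cite{hsu2012}. Our condition number is closer to the $\ell_1$ observability parameter of \cite{evendar2007}, and we separate it from $\Gamma_\I$ with parity constraints, a familiar source of degenerate hidden Markov models \cite{mossel2005}. Several other ingredients are classical. Lemma~\ref{lem:riesz} applies the argument of Riesz's lemma to quantities from the theory of the joint spectral radius \cite{rota1960}. Theorem~\ref{thm:sharp} uses a F{\o}lner-type average, similar to Berg's gradual interchange for weighted shifts \cite{berg1974}, and the usual inductive construction of a biorthogonal system. Theorem~\ref{thm:constant} uses the Kadec--Snobar theorem \cite{kadec1971}.

\section{Interfaces and linear transducers}\label{sec:defs}

\subsection{Interfaces}

Fix a finite set $\A$ of actions and a finite set $\Out$ of at least two outputs. Put $\Sigma=\A\times\Out$ and write $\varnothing$ for the empty word. Two words are \emph{incomparable} if neither is a prefix of the other.

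\begin{definition}
An \textbf{interface} $\I$ is a function $F_\I:\Sigma^*\to[0,1]$ with $F_\I(\varnothing)=1$ and $\sum_{o}F_\I(w(a,o))=F_\I(w)$ for all $w$ and $a$. If $|\A|=1$ we call it a \textbf{process} and identify $\Sigma$ with $\Out$.
\end{definition}

The number $F_\I(w)$ is the probability of the outputs in $w$ given its actions. The distance $d_\infty(\I,\J)$ is the supremum, over finite sequences of actions, of the total variation distance between the two output laws. In particular $|F_\I(w)-F_\J(w)|\le d_\infty(\I,\J)$. We write $B_\eps(\I)$ for the closed ball of radius $\eps$.

\begin{definition}
Let $m_n=\max_{|w|=n}F_\I(w)$. The interface $\I$ is \textbf{diffuse} if $m_n\to0$, and \textbf{noisy} if $m_n=O(\theta^n)$ for some $\theta<1$.
\end{definition}

The sequence $m_n$ is positive and nonincreasing. An interface whose one-step conditional probabilities stay bounded away from $1$ is noisy.

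\subsection{The canonical linear transducer}

For a function $r:\Sigma^*\to\mathbb R$, put $(R_wr)(v)=r(wv)$ and $\lambda(r)=r(\varnothing)$. The \emph{rows} of the Hankel matrix of $\I$ are the functions $h_\I(w)=R_wF_\I$. They satisfy $R_vh_\I(w)=h_\I(wv)$, and $h_\I(w)=0$ exactly when $F_\I(w)=0$. Their span is $V_\I$, and $\rk\I=\dim V_\I$. The canonical linear transducer of $\I$ has state space $V_\I$, initial vector $h_\I(\varnothing)$, transitions $R_\sigma$ and readout $\lambda$.

For a finite formal combination of words $\alpha=\sum_w\alpha_ww$, we write
\[
h_\I(\alpha)=\sum_w\alpha_wh_\I(w),\qquad \|\alpha\|_1=\sum_w|\alpha_w|,\qquad \alpha v=\sum_w\alpha_w\,wv .
\]
We call $\alpha$ a \emph{relation} of $\I$ if $h_\I(\alpha)=0$. In that case every $\alpha v$ is a relation too.

\begin{definition}[\cite{cifuentes2026}]
The \textbf{atomic norm} on $V_\I$ is $\|r\|_\I=\inf\{\|\alpha\|_1:h_\I(\alpha)=r\}$.
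\end{definition}

This is a norm, $\|h_\I(\varnothing)\|_\I=1$, and all rows, all $R_\sigma$ and $\lambda$ have norm at most one \cite[Lemma 2]{cifuentes2026}. It follows from the definition that the norm of a linear map on $V_\I$ is the supremum of the norms of the images of the rows.

A process is the same thing as a probability measure on infinite output sequences. The elements of $V_\I$ are then signed measures, and we write $\|r\|_1$ for the total mass of $|r|$ (see Appendix~\ref{apx:measures}).

\section{Approximate reductions and perturbations of interfaces}\label{sec:tools}

\subsection{Approximate reductions}

\begin{definition}[\cite{cifuentes2026}]\label{def:red}
A \textbf{$\delta$-reduction} from $\J$ to $\K$ is a bounded surjective linear map $L:V_\J\to V_\K$ such that, in the atomic norms and for all $\sigma\in\Sigma$,
\[
\|Lh_\J(\varnothing)-h_\K(\varnothing)\|\le\delta,\qquad
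\|LR_\sigma-R_\sigma L\|\le\delta,\qquad
\|\lambda L-\lambda\|\le\delta .
\]
An interface $\K\in B_\eps(\I)$ is a \textbf{$\delta$-minimum} of $B_\eps(\I)$ if every $\J\in B_\eps(\I)$ has a $\delta$-reduction to $\K$.
\end{definition}

With the convention $\inf\emptyset=\infty$, we study
\begin{align*}
\omega_\eps(\I)&=\inf\{\delta:\I\text{ is a $\delta$-minimum of }B_\eps(\I)\},\\
\delta_\eps(\I)&=\inf\{\delta:B_\eps(\I)\text{ has a $\delta$-minimum}\}.
\end{align*}
The second quantity is the one introduced in \cite{cifuentes2026}, for the class of canonical transducers with the atomic norm. Theorem 3 of that paper says the following. Let $\rk\I=d<\infty$, let $C=(F_\I(p_iq_j))_{i,j\le d}$ be invertible with $q_1=\varnothing$, and put $\Gamma_\I=\|C^{-1}\|_{\infty\to1}$. Then there is $\overline\eps(\I)>0$ such that
\begin{equation}\label{eq:known}
\delta_\eps(\I)\le\omega_\eps(\I)\le2\Gamma_\I\eps\qquad\text{for }\eps<\overline\eps(\I).
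\end{equation}

Our starting point is that the atomic norm detects infinite rank. Put
\[
s_n(\K)=\max_{|w|=n}\|h_\K(w)\|_\K .
\]

\begin{lemma}\label{lem:riesz}
Let $\K$ be an interface and $s_n=s_n(\K)$.
\begin{enumerate}
\item $1=s_0\ge s_1\ge\cdots$. Moreover, $\|R_v\|\le s_{|v|}$ on $V_\K$, and $s_{i+j}\le s_is_j$.
\item If a finite-dimensional subspace $Y\subseteq V_\K$ has $\sup_w\operatorname{dist}(h_\K(w),Y)<1$, then $Y=V_\K$.
\item If $s_n<1$ then $\rk\K\le|\Sigma|^n$.
\end{enumerate}
\end{lemma}

So an interface of infinite rank has histories of every length whose rows have norm exactly one, however improbable they are. A reduction has to keep track of these rows.

\begin{lemma}\label{lem:track}
If $L$ is a $\delta$-reduction from $\J$ to $\K$, then for every word $w$,
\[
\|Lh_\J(w)-h_\K(w)\|_\K\le\delta\sum_{j=0}^{|w|}s_j(\K)\le(|w|+1)\delta .
\]
In particular, every relation $\alpha$ of $\J$ satisfies
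\begin{equation}\label{eq:relation}
\|h_\K(\alpha)\|_\K\le\delta\sum_w|\alpha_w|(|w|+1).
\end{equation}
\end{lemma}

\subsection{Perturbations that create relations}

By \eqref{eq:relation}, a lower bound follows if we find a nearby interface with a relation that the target is far from satisfying. Two ways to create relations are to erase a history and to copy the future of one history behind another.

\begin{lemma}\label{lem:perturb}
Let $\I$ be an interface.
\begin{enumerate}
\item \textbf{Erasing.} For every nonempty word $w$ there is $\J$ with $d_\infty(\I,\J)\le F_\I(w)$ and $h_\J(w)=0$.
\item \textbf{Copying.} Let $u,w$ be incomparable, $F_\I(u)>0$ and $t\in(0,1)$. There is $\J\in B_t(\I)$ such that
\[
h_\J(w)=(1-t)h_\I(w)+\frac{t}{F_\I(u)}h_\I(u),
\]
and $h_\J(y)=(1-t)h_\I(y)$ whenever $y$ is incomparable with $w$ and has the same last letter as $u$. This includes $y=u$.
\end{enumerate}
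\end{lemma}

For processes we can also copy signed combinations of rows. Inserting the copy changes the rows being copied, so the construction involves a fixed point. Let $0$ and $1$ denote two distinct outputs.

\begin{lemma}\label{lem:fixed}
Let $\I$ be a process. Let $\beta$ be a relation of $\I$ whose words all have the same length and one of whose coefficients is $1$. For every $\alpha$ with $\|\alpha\|_1<1$ and every finite signed measure $\rho$, there are a process $\J$ and $c>0$ such that
\[
h_\J(\alpha-\beta0+\beta1)=c\rho,\qquad
d_\infty(\I,\J)\le\frac{\|h_\I(\alpha)-\rho\|_1}{1-\|\alpha\|_1}.
\]
\end{lemma}

\section{Rates of convergence for similar interfaces}\label{sec:main}

\subsection{Non-existence of accurate reductions in infinite rank}

The rate is governed by
\[
T_\I(\eps)=\min_{n\ge1}\Bigl(n+\frac{m_n}{\eps}\Bigr).
\]
The two terms are the two ways in which a reduction can absorb a new relation involving a history of length $n$. It can lose the corresponding row gradually over $n$ steps. Or it can ignore a copy of that row, and a copy of relative size $\eps/m_n$ fits inside a perturbation of size $\eps$.

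\begin{theorem}\label{thm:lower}
For every interface $\I$ of infinite rank there is $c_\I>0$ such that
\[
\omega_\eps(\I)\ge\frac{c_\I}{T_\I(\eps)}\qquad\text{for all }\eps\in(0,1).
\]
\end{theorem}

The proof uses neither surjectivity nor the readout condition in Definition~\ref{def:red}. Dropping surjectivity, an option raised in \cite{cifuentes2026}, therefore does not help. The same is true of the lower bounds in Theorems~\ref{thm:target} and~\ref{thm:constant}.

\begin{corollary}\label{cor:gap}
As $\eps\to0$, the following hold.
\begin{enumerate}
\item A diffuse interface satisfies $\omega_\eps(\I)=O(\eps)$ if and only if it has finite rank.
\item If $m_n=O(n^{-\tau})$ with $\tau>0$ and the rank is infinite, then $\omega_\eps(\I)=\Omega(\eps^{1/(1+\tau)})$.
\item A noisy interface satisfies $\omega_\eps(\I)=O(\eps)$ if its rank is finite, and $\omega_\eps(\I)=\Omega(1/\log(1/\eps))$ otherwise.
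\end{enumerate}
\end{corollary}

\subsection{Existence of reductions matching the lower bound}

For distinct $p,q\in[0,1]$ and $b>1$, let $\I_{p,q,b}$ be the following process of independent bits. The bit at time $t\ge1$ equals $1$ with probability $q$ if $t\in\{\lfloor b^j\rfloor:j\ge0\}$, and with probability $p$ otherwise.

\begin{theorem}\label{thm:sharp}
Let $\I=\I_{p,q,b}$. Every process at distance less than $1/2$ from $\I$ has infinite rank, and $\omega_\eps(\I)=\Theta(1/T_\I(\eps))$ as $\eps\to0$. In particular:
\[
\begin{array}{c|c|c}
(p,q,b)&m_n&\omega_\eps(\I)\\ \hline
(1/2,\,1/3,\,2)&2^{-\Theta(n)}&\Theta(1/\log(1/\eps))\\
(0,\,1/2,\,2^{1/\tau}),\ \tau>0&\Theta(n^{-\tau})&\Theta(\eps^{1/(1+\tau)})\\
(0,\,1,\,2)&1&\Theta(\eps)
\end{array}
\]
\end{theorem}

The first two rows show that parts 3 and 2 of Corollary~\ref{cor:gap} are optimal. The last one shows that diffuseness cannot be removed from part 1.

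The reduction behind this theorem reads the current time off the law of the future. Sending a late time to its own state would amplify perturbations too much, because that state has a large atomic norm. We send it instead to an average of earlier states that make the same short-term predictions.

\subsection{Non-existence of accurate \texorpdfstring{$\delta$}{delta}-minima with other targets}

A natural way around Theorem~\ref{thm:lower} is to use a finite-rank approximation of $\I$ as the target, adapted to $\eps$. This can work very well at some scales.

\begin{proposition}\label{prop:scales}
Let $g$ be a positive function with $g(\eps)\to\infty$ as $\eps\to0$. There is a noisy process $\I$ of infinite rank with $\omega_\eps(\I)=\infty$ for all $\eps>0$ and
\[
\liminf_{\eps\to0}\frac{\delta_\eps(\I)}{\eps\,g(\eps)}=0 .
\]
\end{proposition}

It cannot work at all scales. For processes it fails whenever the rank needed to approximate $\I$ goes up. Define
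\[
\rk_\eps(\I)=\min_{\K\in B_\eps(\I)}\rk\K,\qquad n_\eps=\min\{n:m_n\le\eps/2\}.
\]
For a noisy interface, $n_\eps=O(\log(1/\eps))$ as $\eps\to0$.

\begin{theorem}\label{thm:target}
Let $\I$ be a noisy interface of infinite rank and let $\eps\in(0,1)$.
\begin{enumerate}
\item If $\rk_\eps(\I)=\infty$, then $\delta_\eps(\I)\ge1/(n_\eps+1)$.
\item If $\I$ is a process and $\rk_\eps(\I)>\rk_{2\eps}(\I)$, then $\delta_\eps(\I)\ge1/(67(n_\eps+1))$.
\item $\delta_\eps(\I)/\eps\to\infty$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

For part 2 we take a low-rank process from the ball of radius $2\eps$ and use Lemma~\ref{lem:fixed} to embed its state space in that of a process from the ball of radius $\eps$. Any accurate minimum of the smaller ball is then spanned by the image of this subspace, so its rank is too low.

\begin{corollary}\label{cor:target}
A noisy interface has $\delta_\eps(\I)=O(\eps)$ if and only if its rank is finite. A noisy process of infinite rank satisfies
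\[
\limsup_{\eps\to0}\ \delta_\eps(\I)\log(1/\eps)>0,
\]
and $\delta_\eps(\I_{1/2,1/3,2})=\Theta(1/\log(1/\eps))$.
\end{corollary}

This answers, for the canonical transducers of noisy interfaces, the question in \cite[Section 4]{cifuentes2026} of which interfaces have $O(\eps)$-minima. By Proposition~\ref{prop:scales}, the $\limsup$ cannot be replaced by a $\liminf$, and no general rate of divergence holds in part 3 of Theorem~\ref{thm:target}.

\subsection{The optimal constant in finite rank}

It remains to examine the constant in \eqref{eq:known}. For a process of finite rank, put
\[
\kappa_\I=\max_{0\ne r\in V_\I}\frac{\|r\|_\I}{\|r\|_1}\ \ge1 .
\]
Expanding $r\in V_\I$ in the rows of the minor $C$ gives the coefficient vector $(r(q_1),\dots,r(q_d))C^{-1}$. Hence
\begin{equation}\label{eq:gamma}
\|r\|_\I\le\Gamma_\I\sup_v|r(v)|,
\end{equation}
and $\kappa_\I\le\Gamma_\I$ for every choice of minor.

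\begin{theorem}\label{thm:constant}
Let $\I$ be a process of rank $d<\infty$ and let $D=\lceil\log_2(d+1)\rceil$. Then $\omega_\eps(\I)\le4\sqrt d\,\kappa_\I\,\eps$ whenever $2\sqrt d\,\kappa_\I\,\eps<1$, and
\[
\liminf_{\eps\to0}\frac{\omega_\eps(\I)}{\eps}\ge\frac{\kappa_\I}{2(d+1)(D+2)} .
\]
\end{theorem}

\begin{example}
The constant cannot be bounded in terms of the rank. Let $\mathcal U$ be the process of independent fair bits, and let $\I$ differ from it only in that the first bit has bias $1/2+\eta$, where $0<\eta<1/2$. All rows other than $h_\I(\varnothing)$ are multiples of $F_{\mathcal U}$. So the rank is two, and $r=F_\I-F_{\mathcal U}$ has $\|r\|_\I\ge1$ and $\|r\|_1=2\eta$. Thus $\kappa_\I\ge1/(2\eta)$.
\end{example}

\begin{example}
The constant can be exponentially smaller than $\Gamma_\I$. Let $\I$ first output a uniform symbol $(j,i)\in\{1,\dots,k\}\times\{0,1\}$, then a uniform string of $j$ bits with parity $i$, and then $\#$ forever. The possible laws of the future are $\I$ itself, the law $\mu_{j,i}$ following each $(j,i)$, and the point mass at $\#\#\cdots$. They are mutually singular, and each is a row multiplied by at most $2k$. So $d=2k+2$ and $\kappa_\I\le2k$, and Theorem~\ref{thm:constant} gives the constant $O(k^{3/2})$. On the other hand, $r=\mu_{k,0}-\mu_{k,1}$ has $\|r\|_\I\ge\|r\|_1=2$ and $\sup_v|r(v)|=2^{1-k}$. By \eqref{eq:gamma}, $\Gamma_\I\ge2^k$.
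\end{example}

\section{Conclusion}\label{sec:conclusion}

\textbf{Summary.} Among diffuse interfaces, finite rank is exactly the condition under which the canonical linear transducer is stable with linear error. Among noisy interfaces, the best rate available in infinite rank is $1/\log(1/\eps)$. For processes of finite rank, the constant is governed by how well total variation separates the states.

\textbf{Limitations.} The lower bounds need the atomic norm on the target, which is the norm used in \eqref{eq:known}, and we make no claim about weaker norms. Lemma~\ref{lem:riesz} needs finite alphabets. Part 2 of Theorem~\ref{thm:target} and Theorem~\ref{thm:constant} are proved only for processes. All bounds concern the worst perturbation in a ball, which need not resemble those produced by training.

\textbf{Future work.} Two questions remain open.
\begin{itemize}
\item \textbf{Actions}: does the logarithmic bound in Corollary~\ref{cor:target} hold with several actions? Our proof splits the difference of two close processes into two small positive parts, and $d_\infty$ does not provide such a splitting in general.
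\item \textbf{Qualitative stability}: which interfaces of infinite rank have $\omega_\eps(\I)\to0$? Theorem~\ref{thm:sharp} and Proposition~\ref{prop:scales} show that both behaviours occur among noisy processes.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Processes as measures}\label{apx:measures}

Let $\mathcal M$ be the Banach space of finite signed Borel measures on $\Out^{\mathbb N}$ with the norm $\|\cdot\|_1$. We identify $\nu\in\mathcal M$ with the function $v\mapsto\nu(v\Out^{\mathbb N})$, which determines it. Processes correspond to probability measures, and $\lambda(\nu)=\nu(\Out^{\mathbb N})$. We have $(R_w\nu)(B)=\nu(wB)$, so $\sum_{|w|=k}\|R_w\nu\|_1=\|\nu\|_1$.

Finite unions of cylinders form a generating algebra, and therefore $d_\infty(\I,\J)=\frac12\|F_\I-F_\J\|_1$. Thus, for every $k$,
\begin{equation}\label{eq:rows}
\sum_{|w|=k}\|h_\I(w)-h_\J(w)\|_1=2d_\infty(\I,\J).
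\end{equation}
Rows have mass at most one, so $\|r\|_1\le\|r\|_\I$ on $V_\I$.

We write $w\cdot\nu$ for the image of $\nu$ under $x\mapsto wx$, and $\nu=\nu_+-\nu_-$ for the Jordan decomposition. Comparing densities pointwise gives
\begin{equation}\label{eq:jordan}
\|\nu_+-\nu'_+\|_1+\|\nu_--\nu'_-\|_1=\|\nu-\nu'\|_1 .
\end{equation}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
The sequence is nonincreasing because $\|R_\sigma\|\le1$. Hence $\|R_v\|=\sup_w\|h_\K(wv)\|_\K\le s_{|v|}$. Applying this to rows of length $i$ and words $v$ of length $j$ gives $s_{i+j}\le s_is_j$.

For part 2, let $\theta<1$ be the supremum. The distance to $Y$ is a seminorm, so the definition of the atomic norm gives $\operatorname{dist}(r,Y)\le\theta\|r\|_\K$ for all $r$. Apply this to $r-y$ and take the infimum over $y\in Y$. We obtain $\operatorname{dist}(r,Y)\le\theta\operatorname{dist}(r,Y)$, so the distance is zero. Since $Y$ is closed, $r\in Y$.

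For part 3, let $Y$ be spanned by the rows of the words of length less than $n$. There are at most $|\Sigma|^n$ of them, and every other row is within $s_n$ of $0\in Y$. Now apply part 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Put $E_w=Lh_\J(w)-h_\K(w)$, $e_\varnothing=E_\varnothing$ and $e_{w\sigma}=(LR_\sigma-R_\sigma L)h_\J(w)$. Every $e_x$ has norm at most $\delta$, and $E_{w\sigma}=R_\sigma E_w+e_{w\sigma}$. By induction, $E_w=\sum_{xv=w}R_ve_x$, and part 1 of Lemma~\ref{lem:riesz} gives the first claim. If $h_\J(\alpha)=0$ then $h_\K(\alpha)=-\sum_w\alpha_wE_w$, which gives \eqref{eq:relation}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
To erase $w$, let $\J$ run $\I$ and report its outputs with one exception: if the history of $\I$ at step $|w|$ is $w$, a fixed different output is reported at that step. Then $F_\J(w)=0$. For any sequence of actions, the reported and true outputs differ with probability at most $F_\I(w)$.

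For copying, choose an output $o_*$ different from the last output of $u$. Define an interface $\mathcal P$ as follows. While the actions agree with those of $w$, it produces the outputs of $w$. If $w$ is completed, it continues as the interface $h_\I(u)/F_\I(u)$. If an action deviates before that, it outputs $o_*$ at that step and at all later ones. Thus $h_{\mathcal P}(w)=h_\I(u)/F_\I(u)$.

Let $y$ be as in the statement, and look at the first position where $y$ and $w$ differ. If the actions there agree, the outputs differ and $F_{\mathcal P}(y)=0$. If the actions differ, then $F_{\mathcal P}(y)=0$ because the last output of $y$ is not $o_*$. So $F_\J=(1-t)F_\I+tF_{\mathcal P}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $w_*$ be a word with $\beta_{w_*}=1$, and extend $w\mapsto R_w$ linearly to combinations of words. For $\nu\in\mathcal M$ put
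\[
S(\nu)=(w_*0)\cdot\nu_++(w_*1)\cdot\nu_- .
\]
This is a positive measure of mass $\|\nu\|_1$, and $S$ preserves distances by \eqref{eq:jordan}. Hence $\nu\mapsto R_\alpha(F_\I+S(\nu))-\rho$ is a contraction of $\mathcal M$ with ratio at most $\|\alpha\|_1$. Its fixed point $\nu$ satisfies
\[
\|\nu\|_1\le\|h_\I(\alpha)-\rho\|_1+\|\alpha\|_1\|\nu\|_1 .
\]
Let $\mu=F_\I+S(\nu)$. The combinations $\beta0$ and $\beta1$ are relations of $\I$, and all their words have length $|w_*|+1$. Therefore $R_{\beta0}\mu=\nu_+$ and $R_{\beta1}\mu=\nu_-$, and
\[
R_{\alpha-\beta0+\beta1}\,\mu=R_\alpha\mu-\nu=\rho .
\]
Take $c=1/(1+\|\nu\|_1)$ and $F_\J=c\mu$. This is a probability measure dominating $cF_\I$, so $d_\infty(\I,\J)\le1-c\le\|\nu\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\I$ is a $\delta$-minimum of $B_\eps(\I)$. We find $B$, depending only on $\I$, such that $1\le B\delta(n+m_n/\eps)$ for every $n\ge1$.

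\emph{Case 1: $\I$ has no nonzero relation.} Then every row has norm one. Let $k=\lceil m_n/\eps\rceil$. Any word can be extended by a letter that at least halves its probability. So some word $w$ of length $n+k$ has $F_\I(w)\le m_n2^{-k}\le m_n/k\le\eps$. Erasing $w$ and applying \eqref{eq:relation} gives
\[
1\le(n+k+1)\delta\le3\delta(n+m_n/\eps).
\]

\emph{Case 2: $\I$ has a nonzero relation $\beta$.} Let $w_*$ be a longest word in its support, put $D=|w_*|$, and normalize so that $\beta_{w_*}=1$. We have $D\ge1$ because $h_\I(\varnothing)\neq0$. Put $B=(2D+3)\|\beta\|_1$.

By Lemma~\ref{lem:riesz} there is a word $u$ of length $n+D$ with $\|h_\I(u)\|_\I=1$. It satisfies $0<F_\I(u)\le m_n$. Choose a letter $\sigma$ different from the $(D+1)$-th letter of $u$, and a letter $\sigma'\ne\sigma$. Let $\sigma''$ be the last letter of $u$, and put
\[
v=\sigma^D\sigma'\sigma''.
\]
The words $u$ and $w_*v$ differ in position $D+1$, so they are incomparable. For any other $w$ in the support of $\beta$, the words $wv$ and $w_*v$ are also incomparable. This is clear if $|w|=D$. If $|w|<D$, position $|w|+D+1$ holds $\sigma'$ in $wv$ and $\sigma$ in $w_*v$.

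Copy $u$ behind $w_*v$ using Lemma~\ref{lem:perturb} with $t=\eps$. Since $h_\I(\beta v)=0$, the resulting $\J\in B_\eps(\I)$ satisfies
\[
h_\J(\beta v)=\frac{\eps}{F_\I(u)}h_\I(u),\qquad h_\J(u)=(1-\eps)h_\I(u).
\]
Thus $u-z\beta v$ is a relation of $\J$, where $z=(1-\eps)F_\I(u)/\eps\le m_n/\eps$. In $\I$ this combination evaluates to $h_\I(u)$, which has norm one. The words of $\beta v$ have length at most $2D+2$, so \eqref{eq:relation} yields
\[
1\le\delta\,(n+D+1+zB)\le B\delta\,(n+m_n/\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bounds are \eqref{eq:known}. Since $\eps T_\I(\eps)\le\eps n+m_n$ for every $n\ge1$, diffuseness gives $\eps T_\I(\eps)\to0$. In infinite rank, Theorem~\ref{thm:lower} then gives $\omega_\eps(\I)/\eps\to\infty$. For parts 2 and 3, bound $T_\I(\eps)$ by choosing $n=\lceil\eps^{-1/(1+\tau)}\rceil$ and $n=n_\eps$ respectively.
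\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $P_t$ be the law of the bit at time $t$, and let $\mu_n=P_{n+1}\otimes P_{n+2}\otimes\cdots$. Then $h_\I(w)=F_\I(w)\mu_{|w|}$, and
\begin{equation}\label{eq:mu}
R_\sigma\mu_n=P_{n+1}(\sigma)\mu_{n+1},\qquad\|\mu_n\|_\I\le1/m_n .
\end{equation}
Call the times $t_j=\lfloor b^j\rfloor$ \emph{marked}.

\emph{Step 1: the future determines the time.} The marked times have unbounded gaps, so $(P_t)$ is not eventually periodic. For $k\ne l$ there is therefore an infinite set of $t$ on which $(P_{k+t},P_{l+t})$ is one fixed pair of distinct laws. The strong law of large numbers along this set shows that $\mu_k$ and $\mu_l$ are mutually singular. Hence there is a Borel partition $(A_n)_{n\ge0}$ of $\{0,1\}^{\mathbb N}$ with $\mu_n(A_n)=1$.

Let $\J\in B_\eps(\I)$ with $\eps<1/2$. By \eqref{eq:rows}, the probability measure $\sum_{|w|=n}h_\J(w)\in V_\J$ is within $2\eps$ of $\mu_n$ in $\|\cdot\|_1$. These measures form a bounded infinite set with mutual distances at least $2-4\eps>0$. So $V_\J$ is infinite-dimensional. In particular Theorem~\ref{thm:lower} applies to $\I$, and only the upper bound remains.

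\emph{Step 2: every window appears early.} Fix $N\ge1$. For $i\ge0$, let $\pi(i)$ be the least $i'\ge0$ such that $P_{i'+l}=P_{i+l}$ for $1\le l\le N$. For $i<0$ put $\pi(i)=i$. Always $\pi(i)\le i$.

Let $j\ge0$ be least with $(b-1)b^j\ge N+1$. From $t_j$ onwards, consecutive marked times are more than $N$ apart. So a window $\{i+1,\dots,i+N\}$ with $i\ge t_j$ contains at most one mark, and every pattern with at most one mark occurs for some $i\in[t_j,t_{j+1})$. Thus $\pi(i)\le t_{j+1}$ for all $i$. By minimality of $j$, there is an integer $C\ge1$, depending only on $b$, with
\[
\pi(i)+N\le CN\qquad\text{for all }i .
\]

\emph{Step 3: the map.} For $n\ge0$ define
\[
y_n=\frac1N\sum_{l=0}^{N-1}\mu_{\pi(n-l)+l}.
\]
All indices lie in $[0,CN]$. Hence $\|y_n\|_\I\le1/m_{CN}$. Also $y_0=\mu_0$ and $\lambda(y_n)=1$.

By the definition of $\pi$, we have $P_{\pi(n-l)+l+1}=P_{n+1}$ for $0\le l<N$. So \eqref{eq:mu} gives $R_\sigma y_n=P_{n+1}(\sigma)\frac1N\sum_{l=0}^{N-1}\mu_{\pi(n-l)+l+1}$. Its terms with $l\le N-2$ cancel against the terms of $P_{n+1}(\sigma)y_{n+1}$ with $l\ge1$, leaving
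\[
P_{n+1}(\sigma)y_{n+1}-R_\sigma y_n=\frac{P_{n+1}(\sigma)}N\bigl(\mu_{\pi(n+1)}-\mu_{\pi(n+1-N)+N}\bigr).
\]
Both indices on the right are at most $n+1$. For $|w|=n$, multiplying by $F_\I(w)$ therefore gives
\begin{equation}\label{eq:window}
\|F_\I(w\sigma)y_{n+1}-F_\I(w)R_\sigma y_n\|_\I\le\frac{2F_\I(w\sigma)}{Nm_{n+1}}\le\frac2N .
\end{equation}

Define $L:\mathcal M\to V_\I$ by $L\nu=\sum_n\nu(A_n)y_n$. The series converges absolutely in the finite-dimensional space spanned by $\mu_0,\dots,\mu_{CN}$. We have
\[
\|L\nu\|_\I\le\|\nu\|_1/m_{CN},\qquad\lambda L=\lambda,\qquad Lh_\I(w)=F_\I(w)y_{|w|}.
\]
Put $E_w=L(h_\J(w)-h_\I(w))$. By \eqref{eq:rows}, $\|E_w\|_\I\le2\eps/m_{CN}$. The error on the initial vector is $E_\varnothing$. The vector $(LR_\sigma-R_\sigma L)h_\J(w)$ is the sum of $E_{w\sigma}-R_\sigma E_w$ and the vector in \eqref{eq:window}. So the restriction of $L$ to $V_\J$, still denoted $L$, is bounded and satisfies the three inequalities of Definition~\ref{def:red} with
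\[
\delta_0=\frac2N+\frac{4\eps}{m_{CN}} .
\]

\emph{Step 4: surjectivity.} Fix $\eta>0$. Enumerate the rows of $\J$ as $r_1,r_2,\dots$ and those of $\I$ as $r'_1,r'_2,\dots$. We choose vectors $x_k\in V_\J$ and bounded functionals $f_k$ on $V_\J$ inductively. The subspace $\ker L\cap\bigcap_{l<k}\ker f_l$ has finite codimension, so it is infinite-dimensional by Step 1. Pick $x_k$ in it and outside $Z_k=\operatorname{span}\{r_1,\dots,r_k,x_1,\dots,x_{k-1}\}$. By Hahn--Banach, pick $f_k$ vanishing on $Z_k$ with $f_k(x_k)\ne0$ and $\|f_k\|\le\eta2^{-k}$.

For each $r\in V_\J$, the sum $Qr=\sum_kf_k(r)r'_k$ has finitely many nonzero terms. So $Q$ maps into $V_\I$, and $\|Q\|\le\eta$. Since $(L+Q)x_k=f_k(x_k)r'_k$, the map $L+Q$ is surjective. It is thus a $(\delta_0+2\eta)$-reduction. As $\J$ and $\eta$ were arbitrary, $\omega_\eps(\I)\le\delta_0$.

\emph{Step 5: the choice of $N$.} Put $T=T_\I(\eps)$, which tends to infinity as $\eps\to0$ because every $m_n$ is positive. Once $T\ge2C$, take $N=\lfloor T/(2C)\rfloor\ge T/(4C)$. The definition of $T$ gives $m_{CN}/\eps\ge T-CN\ge T/2$. Hence $\delta_0\le(8C+8)/T$.

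In the first row of the table, $2^{-n}\le m_n\le(2/3)^n$. In the second there are $\tau\log_2n+O(1)$ marked times up to $n$, and each halves $m_n$. In the third, $m_n=1$. The corresponding orders of $T$ are $\log(1/\eps)$, $\eps^{-1/(1+\tau)}$ and $1/\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
Let $\mathcal B_k$ be i.i.d.\ bit processes with distinct biases $p_k\in[1/3,2/3]$. Put $\I_1=\mathcal B_1$ and $\I_{k+1}=(1-t_k)\I_k+t_k\mathcal B_{k+1}$. Each $\I_k$ has rank at most $k$. Starting from $t_0=1$, choose $0<t_k\le t_{k-1}/2$ so small that $4t_k<\overline\eps(\I_k)$ and $g(2t_k)\ge k\Gamma_{\I_k}$.

The limit is a mixture $\I=\sum_kc_k\mathcal B_k$ with all $c_k>0$, and it has $m_n\le(2/3)^n$. The matrix with entries $F_\I(1^{i+j})=\sum_kc_kp_k^{i+j}$ is the moment matrix of a measure with infinite support. It is therefore positive definite, and $\I$ has infinite rank.

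With $\eps_k=2t_k$ we have $\I_k\in B_{\eps_k}(\I)\subseteq B_{2\eps_k}(\I_k)$. So \eqref{eq:known} gives $\delta_{\eps_k}(\I)\le4\Gamma_{\I_k}\eps_k\le4\eps_kg(\eps_k)/k$. Finally, every ball of positive radius around $\I$ contains some $\I_k$, and there is no linear surjection from $V_{\I_k}$ onto $V_\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
We first note that
\begin{equation}\label{eq:rank}
\rk_\eps(\I)\to\infty\quad\text{as }\eps\to0 .
\end{equation}
Indeed, $\I$ has invertible Hankel minors of every size, and each stays invertible under small perturbations of its entries.

Write $n=n_\eps\ge1$. Let $\K$ be a $\delta$-minimum of $B_\eps(\I)$ and put $s_j=s_j(\K)$. Any word of length $n$ can be erased within $B_{\eps/2}(\I)$, so \eqref{eq:relation} gives
\begin{equation}\label{eq:sn}
s_n\le(n+1)\delta .
\end{equation}

\emph{Part 1.} Here $\K$ has infinite rank, so $s_n=1$ by Lemma~\ref{lem:riesz}, and \eqref{eq:sn} is the claim.

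\emph{Part 2.} Suppose that $\delta<1/(67(n+1))$. Choose $\K'\in B_{2\eps}(\I)$ of rank $\rk_{2\eps}(\I)$, which is finite by hypothesis. Erase a word $w$ of length $n$ to get $\I_0\in B_{\eps/2}(\I)$. Then $\|F_{\I_0}-F_{\K'}\|_1\le5\eps$.

Apply Lemma~\ref{lem:fixed} to $\I_0$ with $\beta=w$, $\alpha=\frac1{11}\varnothing$ and $\rho=\frac1{11}F_{\K'}$. The resulting $\J$ is within $(5\eps/11)/(10/11)=\eps/2$ of $\I_0$, so $\J\in B_\eps(\I)$. Multiplying the identity of the lemma by $11$ and applying $R_x$, we get
\begin{equation}\label{eq:embed}
c\,h_{\K'}(x)=h_\J(x)-11h_\J(w0x)+11h_\J(w1x)\qquad\text{for all words }x .
\end{equation}
In particular $V_{\K'}\subseteq V_\J$. Let $L$ be a $\delta$-reduction from $\J$ to $\K$, and put $Y=L(V_{\K'})$.

If $|x|\ge n$, then $h_\K(x)$ is within $(n+1)\delta$ of $0\in Y$. If $|x|<n$, then Lemma~\ref{lem:track} and \eqref{eq:sn} give
\[
\|Lh_\J(x)-h_\K(x)\|_\K\le n\delta,\qquad
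\|Lh_\J(wix)\|_\K\le(2n+1)\delta+s_n\le(3n+2)\delta
\]
for $i=0,1$. By \eqref{eq:embed}, $h_\K(x)$ is then within $n\delta+22(3n+2)\delta$ of $Y$. So every row of $\K$ is within $(67n+44)\delta<1$ of $Y$. Lemma~\ref{lem:riesz} gives $Y=V_\K$, and hence
\[
\rk_\eps(\I)\le\rk\K\le\rk\K'=\rk_{2\eps}(\I),
\]
a contradiction.

\emph{Part 3.} Otherwise there is $C>0$ such that, for arbitrarily small $\eps$, some $\K$ is a $\delta$-minimum with $\delta=C\eps$. Since $n=O(\log(1/\eps))$, we may assume $6(n+1)\delta\le1/4$. Let $j$ be least with $s_j\le1/2$. By \eqref{eq:sn}, $1\le j\le n$. We show that $j$ is bounded independently of $\eps$. As $\rk\K\le|\Sigma|^j$, this contradicts \eqref{eq:rank}.

Part 1 of Lemma~\ref{lem:riesz} gives $\sum_{i\ge0}s_i\le2j$. So Lemma~\ref{lem:track} shows that any $\delta$-reduction to $\K$ has error at most $2j\delta$ on every row, whatever the length of its word.

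Assume $j\ge2$, and take $u$ of length $j-1$ with $\|h_\K(u)\|_\K>1/2$. Take $w$ of length $n$ whose first letter differs from that of $u$, and erase it to get $\I_0\in B_{\eps/2}(\I)$. The reduction from $\I_0$ shows that $\|h_\K(w)\|_\K\le2j\delta$. It also shows that $F_{\I_0}(u)>0$, because $2j\delta<1/2$.

Now copy $u$ behind $w$ in $\I_0$, with $t=\eps/2$. This gives $\J\in B_\eps(\I)$ with $h_\J(u)=z\,h_\J(w)$, where
\[
0<z\le2F_{\I_0}(u)/\eps\le2m_{j-1}/\eps+1 .
\]
A $\delta$-reduction $L$ from $\J$ to $\K$ has $\|Lh_\J(w)\|_\K\le4j\delta$. Therefore
\[
\tfrac12<\|h_\K(u)\|_\K\le2j\delta+4j\delta z\le6j\delta+8Cjm_{j-1}\le\tfrac14+8Cjm_{j-1}.
\]
Since $\I$ is noisy, $jm_{j-1}\to0$, so $j$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:target}]
The first claim combines \eqref{eq:known} with part 3 of Theorem~\ref{thm:target}. By \eqref{eq:rank}, the nondecreasing sequence $\rk_{2^{-k}}(\I)$ is either eventually infinite or increases infinitely often. Parts 1 and 2, together with $n_\eps=O(\log(1/\eps))$, then give the second claim. For the last one, Theorem~\ref{thm:sharp} gives the upper bound and shows that part 1 applies for all $\eps<1/2$.
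\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The Kadec--Snobar theorem \cite{kadec1971} states that every $d$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt d$. Take such a projection from $\mathcal M$ onto $V_\I$. For $\J\in B_\eps(\I)$, let $L$ be its restriction to $V_\J$. It has norm at most $\sqrt d\,\kappa_\I$ for the atomic norms. The projection fixes the rows of $\I$, so \eqref{eq:rows} gives
\[
\|Lh_\J(w)-h_\I(w)\|_\I\le\eta:=2\sqrt d\,\kappa_\I\,\eps\qquad\text{for all }w .
\]
Evaluating on rows, the three errors in Definition~\ref{def:red} are at most $\eta$, $2\eta$ and $\eta+\eps\le2\eta$. If $\eta<1$, part 2 of Lemma~\ref{lem:riesz} shows that $L$ is surjective.

For the lower bound, choose $d+1$ distinct words of length $D$. Their rows are linearly dependent. Dividing a dependence by a coefficient of largest absolute value gives a relation $\beta$ with one coefficient equal to $1$ and $\|\beta\|_1\le d+1$. Choose $r=h_\I(\alpha)$ with $\|r\|_1=1$ and $\|r\|_\I=\kappa_\I$.

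Put $t=\eps/(1+\eps\|\alpha\|_1)$, so that $t\|\alpha\|_1<1$ and $t/(1-t\|\alpha\|_1)=\eps$. Lemma~\ref{lem:fixed}, applied with $t\alpha$ and $\rho=0$, gives $\J\in B_\eps(\I)$ having the relation $t\alpha-\beta0+\beta1$. In $\I$ this combination evaluates to $tr$. By \eqref{eq:relation}, any $\delta$-reduction from $\J$ to $\I$ satisfies
\[
t\kappa_\I\le\delta\Bigl(t\sum_w|\alpha_w|(|w|+1)+2(d+1)(D+2)\Bigr).
\]
Divide by $\eps$ and let $\eps\to0$, so that $t\to0$ and $t/\eps\to1$.
\end{proof}

\end{document}
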